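# ESTIMATING A NORMAL MEAN SUBJECT TO A SMALL GAIN AT A POINT: THE MINIMAX RISK TO ALL LOGARITHMIC ORDERS AND THE FORM OF THE OPTIMAL RULE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $X\sim N(\theta,1)$ with $\theta$ real. Let $1+\Delta(t)$ be the smallest maximum mean squared error among estimates whose mean squared error at $\theta=0$ is at most $1-t$. Bickel (1983) proved that $\Delta(t)=o(t^2)$ and $\Delta(t)=t^{2+o(1)}$ as $t\to0$. Let $u\sim\log(1/t)$ be the large root of $t=2e^2\pi^{-2}u^3e^{-u}$. For $t\to0$ we

(1) Expand $\pi^2t^2/(4\Delta(t))$ to every order in $1/u$. The asymptotic series begins $u+1-(7/12+\pi^2/9)/u$, and all its coefficients lie in $\mathbb Q[\pi^2]$.

(2) Deduce a similar expansion of the minimum Fisher information in Mallows' problem when the atom at $0$ is small.

(3) Show that, uniformly for $|x|\le1/t$, the optimal estimate differs from $x$ by an explicit wave of amplitude $\pi\sqrt{t/2}/u$, up to an error $O(\sqrt t/u^2)$.

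(4) Show that any estimate which meets the constraint with maximum risk $1+\Delta(t)(1+o(1/u))$ reproduces this wave in mean square on $|x|\le t^{-1/2}$.

## I. THE PROBLEM

We observe $X\sim N(\theta,1)$. For an estimate $\delta$ write
$$M(\theta,\delta)=E_\theta(\delta(X)-\theta)^2,\qquad M(\delta)=\sup_\theta M(\theta,\delta).$$
For $0\le t<1$ put
$$\mathcal D_t=\{\delta:M(0,\delta)\le1-t\},\qquad \mu(t)=\inf_{\delta\in\mathcal D_t}M(\delta),\qquad \Delta(t)=\mu(t)-1,$$
and let $\delta_t^*$ be the estimate attaining the infimum. Since $X$ is minimax with constant risk $1$, $\Delta(t)$ is the price in maximum risk of a gain $t$ at the origin.

This is the restricted Bayes problem of Hodges and Lehmann (1952) for a one point prior. It arises when a restriction on a model is believed but not trusted; see Armstrong, Kline and Sun (2023) for recent applications. The limited translation rules of Efron and Morris (1971) pay a price of order $t^2$. Bickel (1983, Theorem 3.1) proved that, as $t\to0$,
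$$\Delta(t)=o(t^2),\qquad t^{-2-\eta}\Delta(t)\to\infty\quad\text{for every }\eta>0.\tag{1.1}$$
He also remarked that the improvement seems to require a close imitation of the oscillations of $\delta_t^*$. We know of no published sharpening of (1.1), and of no analytic description of these oscillations for small $t$.

We give both. For small $t$ define $u>3$ by
$$t=\frac{2e^2}{\pi^2}\,u^3e^{-u}.\tag{1.2}$$
We determine $\Delta(t)$ with a relative error smaller than any prescribed power of $1/u$. In terms of $L=\log(1/t)$, the first terms give
$$\Delta(t)=\frac{\pi^2t^2}{4\{L+3\log L+3+\log(2/\pi^2)+O(L^{-1}\log L)\}}.\tag{1.3}$$

Section II collects the identities we use and discusses related work. Section III contains the expansion of the risk, and section IV the description of the optimal estimate. The limit $t\to1$ is not considered.

## II. RISK IDENTITIES AND THE CONNECTION TO FISHER INFORMATION

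Let $\phi$ be the standard normal density, and associate with $\delta$ the function $\psi(x)=x-\delta(x)$. If $\psi$ and $\psi'$ are bounded and continuous, Stein's (1981) formula gives
$$M(\theta,\delta)=1+E_\theta\{\psi^2(X)-2\psi'(X)\}.\tag{2.1}$$

Let $P$ be a finite positive measure with finite second moment, and put $f=P*\phi$ and $I(f)=\int f'^2/f$. The Bayes estimate for $P$ is $x+f'/f$. By Brown's (1971) identity, every $\delta$ of bounded risk satisfies
$$\int\{M(\theta,\delta)-1\}P(d\theta)=\int(\psi+f'/f)^2f-I(f).\tag{2.2}$$

Bickel (1983, section II) shows that, for $0<t<1$, $\delta_t^*$ is Bayes for a probability distribution $P_*$. We always take the version
$$\delta_t^*(x)=x+f_*'(x)/f_*(x),\qquad f_*=P_**\phi.\tag{2.3}$$
This fact is needed only for Theorem 4.1(a).

He also studies $\rho(\lambda)=\inf_\delta\{(1-\lambda)M(\delta)+\lambda M(0,\delta)\}$ for $0<\lambda<1$. Directly from the definitions,
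$$1-\rho(\lambda)=\sup_{0\le t<1}\{\lambda t-(1-\lambda)\Delta(t)\}.\tag{2.4}$$
He identifies $1-\rho(\lambda)$ with the minimum of $I(P*\phi)$ over probability distributions with $P\{0\}\ge\lambda$. Finding this minimum is the problem of Mallows (1978).

Notes:

(1) Johnstone (1994) studied refined asymptotics in the sparse limit $\lambda\to1$. Koenker and Gu (2026) compute solutions numerically for fixed $\lambda$. Our limit corresponds to $\lambda\to0$.

(2) The closest recent results are inequalities for normal mixtures. For a discrete distribution $P$ with masses $p_j$, Barletta and Dytso (2026) prove $I(P*\phi)\ge(2/\pi)\max p_j^2$. They also prove $I(P*\phi)\ge\pi^{-2}H_2e^{-2H_2}$, where $H_2=-\log\sum p_j^2$. Firdaus, Barletta and Dytso (2026, Lemma 6) bound an atom of $P$ by deconvolving a damped Fejér kernel. Our estimate is also built by deconvolving a modified Fejér kernel. The work here lies in finding the right phase and damping.

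(3) Pairing a quadrature formula with a nonnegative function that vanishes at its nodes is a classical device in extremal problems of Fourier analysis; see Vaaler (1985). The measure $\nu$ in Lemma 3.6 is modelled on those of Clark (1972). The term $\int r^2$ in the proof of Lemma 3.3 is the analogue of the second order term in Simon's (1976) expansion for a weakly coupled bound state. No result from these papers is used in the proofs.

## III. THE EXPANSION OF $\mu(t)$ FOR SMALL $t$

**Theorem 3.1.** There are constants $\alpha_0,\alpha_1,\ldots\in\mathbb Q[\pi^2]$ such that, for every $n\ge0$, as $t\to0$,
$$\frac{\pi^2t^2}{4\Delta(t)}=u+\alpha_0+\frac{\alpha_1}{u}+\cdots+\frac{\alpha_n}{u^n}+O(u^{-n-1}),\tag{3.1}$$
where $u$ is given by (1.2). The first two are
$$\alpha_0=1,\qquad \alpha_1=-\frac7{12}-\frac{\pi^2}9.$$

**Corollary 3.1.** Let $v>2$ solve $\lambda=e^2v^2e^{-v}$. There are constants $\beta_k$, with $\beta_1=-4/3-\pi^2/9$, such that, for every $n\ge1$, as $\lambda\to0$,
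$$1-\rho(\lambda)=\frac{\lambda^2}{\pi^2}\Big\{v+1+\sum_{k=1}^n\beta_kv^{-k}+O(v^{-n-1})\Big\}.\tag{3.2}$$

Notes:

(1) Solving (1.2) for $u$ gives (1.3). Similarly, the expression in braces in (3.2) equals $\log(1/\lambda)+2\log\log(1/\lambda)+3+o(1)$.

(2) Each $\alpha_k$ is obtained by finitely many algebraic operations. We do not claim that the series converges.

(3) The lower bound uses a prior on a slightly distorted lattice of span about $2\pi/\sqrt u$. The upper bound uses an estimate whose risk is bounded by a function that attains its maximum at the nonzero points of this lattice, up to a negligible error. The equations (3.6) below make the two bounds agree.

### Notation

Put $\Omega=\sqrt u$, $\varepsilon=1/u$, $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$ and $D=-i\,d/dy$. Let
$$p(y)=\frac\pi4\operatorname{sech}^2\frac{\pi y}2,\qquad \gamma(z)=\pi\coth\frac{\pi z}2,\qquad \tau(y)=\pi\tanh\frac{\pi y}2=\gamma(y\pm i).$$
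The function $p$ is a probability density.

Let $\mathcal K=\mathbb Q[\pi^2]$ and $\mathcal T=\mathcal K[y,\tau]$. Let $\mathcal C$ consist of those members of $\mathcal K[z,\gamma]$ which have no pole at $0$. Both $\mathcal C$ and $\mathcal T$ are closed under differentiation, because $2\gamma'=\pi^2-\gamma^2$ and $2\tau'=\pi^2-\tau^2$. Any $R\in\mathcal C$ is real on the real axis, analytic for $|\operatorname{Im}z|<2$, and of polynomial growth for $|\operatorname{Im}z|\le7/4$. For real $y$, the real and imaginary parts of $R(y+i)$ belong to $\mathcal T$.

Define
$$S_0(z)=\int_0^z\{\tfrac12s\gamma(s)-1\}ds,\qquad \vartheta(y)=\int_0^y\{\tfrac12s\tau(s)-1\}ds.\tag{3.3}$$
Then $S_0$ is odd, $S_0'\in\mathcal C$, $S_0'(0)=0$ and $S_0'(y+i)=\vartheta'(y)+i\tau(y)/2$. From $\int_0^{\pi/2}s\cot s\,ds=\frac\pi2\log2$ we get $S_0(i)=i(\log2-1)$. Therefore
$$a_0(y):=e^{iS_0(y+i)}=\frac e2\operatorname{sech}\Big(\frac{\pi y}2\Big)e^{i\vartheta(y)},\qquad |a_0|^2=\frac{e^2}\pi p.\tag{3.4}$$

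Given $S$ and $U$, either functions or formal power series in $\varepsilon$, put
$$a(y)=e^{iS(y+i)},\qquad b(y)=\frac{e^2}\pi p(y)e^{U(y-i)+iS(y-i)},\qquad Z=\int p(y)e^{U(y-i)}dy.\tag{3.5}$$
Finally, let $m(\xi)=(1+\varepsilon\xi)^2e^{-\varepsilon\xi^2}$. As a series in $\varepsilon$ it has polynomial coefficients, and begins $1+\varepsilon(2\xi-\xi^2)$.

The theorem rests on three lemmas.

**Lemma 3.1.** There are odd $S_k\in\mathcal C$ and even $U_k\in\mathcal C$, $k\ge1$, such that the formal series $S=\sum_{k\ge0}\varepsilon^kS_k$ and $U=\sum_{k\ge1}\varepsilon^kU_k$ satisfy
$$b=m(D)a,\qquad e^{U(0)}(1+\varepsilon S'(0))^2=1.\tag{3.6}$$
The series $V=(1+\varepsilon S'(0))^{-1}-\varepsilon Z/2$ has coefficients in $\mathcal K$, and
$$V=1-\frac\varepsilon2+\Big(\frac23+\frac{\pi^2}{18}\Big)\varepsilon^2+\cdots.\tag{3.7}$$

Fix $N\ge1$. Let $V_N$ be the partial sum of $V$ through $\varepsilon^N$, and put
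$$c=\frac{\pi t}{4\Omega}V_N.\tag{3.8}$$
From now on $t$ is sufficiently small. The constants $C$, and those in $O(\cdot)$, depend only on $N$.

**Lemma 3.2.** There is a finite positive measure $P$ such that, with $f=P*\phi$, every $\delta\in\mathcal D_t$ of bounded risk satisfies
$$\int(\psi+f'/f)^2f\le(1+Ct)(M(\delta)-1)-4c^2(1-C\varepsilon^{N+1}).\tag{3.9}$$

**Lemma 3.3.** There is $\delta\in\mathcal D_t$ with $M(\delta)\le1+4c^2(1+C\varepsilon^{N+1})$.

### Proof of Theorem 3.1 and Corollary 3.1 from Lemmas 3.1–3.3

The left side of (3.9) is nonnegative, so Lemmas 3.2 and 3.3 give
$$\Delta(t)=4c^2(1+O(\varepsilon^{N+1})).\tag{3.10}$$
Thus $\pi^2t^2/(4\Delta(t))=uV_N^{-2}+O(\varepsilon^N)$. Taking $N=n+1$ gives (3.1), with $\alpha_k$ the coefficient of $\varepsilon^{k+1}$ in $V^{-2}$. By (3.7),
$$V^{-2}=1+\varepsilon-\Big(\frac7{12}+\frac{\pi^2}9\Big)\varepsilon^2+\cdots.$$
This proves the theorem.

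For the corollary, put $t=2\pi^{-2}\lambda(v+s)$ with $-1\le s\le2$. By (1.2), $y=u-v$ solves
$$y-3\log(1+y/v)=-\log(1+s/v).$$
Hence $y$ is analytic in $(s,1/v)$ near $1/v=0$, and $y=-s/v+O(v^{-2})$. Let $\Gamma$ be the right side of (3.1) without its remainder. Uniformly in $s$,
$$\frac{\pi^2}{\lambda^2}\{\lambda t-(1-\lambda)\Delta(t)\}=\Gamma-\frac{(v+s-\Gamma)^2}{\Gamma}+O(v^{-n-1})=v+1+\frac{G(s,1/v)}v+O(v^{-n-1}),$$
where $G$ is analytic and $G(s,0)=\alpha_1-\frac34-(s-\frac12)^2$.

Risk is convex in $\delta$, so $\Delta$ is convex and the function maximized in (2.4) is concave. Its value at $s=1/2$ exceeds its values at $s=-1$ and $s=2$. Its supremum is therefore attained in this range of $s$. By the implicit function theorem, $\max_sG(s,1/v)$ is analytic in $1/v$ near $0$, with constant term $\alpha_1-3/4$. This gives (3.2). The coefficients do not depend on $n$, by uniqueness of asymptotic expansions. ∎

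### Proof of Lemmas 3.1–3.3

We begin with a difference equation.

**Lemma 3.4.** For each $q\in\mathcal T$ there is $R\in\mathcal C$ with $\operatorname{Im}R(y+i)=q(y)$ for real $y$. One can take $R$ odd if $q$ is even, and even if $q$ is odd. Every $R\in\mathcal C$ satisfies
$$\int p(y)\operatorname{Im}R(y+i)\,dy=R'(0)\in\mathcal K.\tag{3.11}$$
In particular, $\int pq\in\mathcal K$ for all $q\in\mathcal T$.

*Proof.* The polynomial $\operatorname{Im}(y+i)^{n+1}$ has integer coefficients and leading term $(n+1)y^n$. Writing $q=\sum q_j(y)\tau^j$, we can therefore find $R_j\in\mathcal K[z]$ with $\operatorname{Im}R_j(y+i)=q_j(y)$. Then $\sum R_j\gamma^j$ has the required imaginary part.

The Laurent series of $\gamma$ at $0$ begins with $2/z$ and has coefficients in $\mathcal K$. So the pole of $\sum R_j\gamma^j$ at $0$ can be removed by subtracting a member of $\mathcal K[\gamma]$, and such a function is real on the line $\operatorname{Im}z=1$. The same Laurent series shows that $R'(0)\in\mathcal K$ for all $R\in\mathcal C$.

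If $R(z)$ is a solution for $q(y)$, then $-R(-z)$ is a solution for $q(-y)$. Averaging gives the parity statement.

Finally, integrate $\frac\pi4R(z)/\sinh^2(\pi z/2)$ around the strip $|\operatorname{Im}z|\le1$. The integral is $2i\int p(y)\operatorname{Im}R(y+i)dy$. The only residue, at $0$, is $R'(0)/\pi$. ∎

*Proof of Lemma 3.1.* Each $a^{-1}D^ja$ is a polynomial over $\mathbb Z[i]$ in $S'(y+i),S''(y+i),\ldots$. Hence
$$\log\{a^{-1}m(D)a\}=\sum_{k\ge1}\varepsilon^k\Lambda_k,$$
where $\Lambda_k$ depends only on $S_0,\ldots,S_{k-1}$. If these have been constructed, then $\Lambda_k\in\mathcal T+i\mathcal T$. For odd $S$ we have $a(-y)=\overline{a(y)}$, and $D$ preserves this symmetry. Thus $\operatorname{Re}\Lambda_k$ is even and $\operatorname{Im}\Lambda_k$ is odd.

By (3.4),
$$\log(b/a)=\sum_{k\ge1}\varepsilon^k\{U_k(y-i)+2\operatorname{Im}S_k(y+i)\}.$$
The first equation in (3.6) therefore amounts to
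$$\operatorname{Im}U_k(y+i)=-\operatorname{Im}\Lambda_k(y),\qquad 2\operatorname{Im}S_k(y+i)=\operatorname{Re}\Lambda_k(y)-\operatorname{Re}U_k(y+i).\tag{3.12}$$
Lemma 3.4 provides an even $U_k$ satisfying the first of these. Add a constant from $\mathcal K$ so that $U_k(0)$ equals the coefficient of $\varepsilon^k$ in $-2\log(1+\varepsilon S'(0))$. This coefficient involves only $S_0,\ldots,S_{k-1}$. Lemma 3.4 then provides an odd $S_k$ satisfying the second equation. By induction we obtain (3.6).

The coefficients of $e^{U(y-i)}$ have real parts in $\mathcal T$ and odd imaginary parts. By Lemma 3.4, the coefficients of $Z$ and $V$ lie in $\mathcal K$.

Since $S_0'(0)=0$, the series $V$ begins $1-\varepsilon/2$. By (3.11) and (3.12), its next coefficient is
$$-S_1'(0)-\tfrac12\int p(y)\operatorname{Re}U_1(y+i)\,dy=-\tfrac12\int p\operatorname{Re}\Lambda_1.$$
With $\sigma=\vartheta'+i\tau/2$ we have $\Lambda_1=2\sigma-\sigma^2+i\sigma'$, so
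$$\operatorname{Re}\Lambda_1=2\vartheta'-\vartheta'^2+\tau^2/4-\tau'/2.$$
Here $\int p\tau^2=\int p\tau'=\pi^2/3$. Put $z=\pi y/2$, so that $\vartheta'=z\tanh z-1$. Integration by parts gives
$$\int p\,z\tanh z\,dy=\frac12,\qquad \int p\,z^2\tanh^2z\,dy=\frac23\int_0^\infty z(1-\tanh^3z)\,dz=\frac{\pi^2}{36}+\frac13.$$
Hence $\int p\vartheta'=-1/2$ and $\int p\vartheta'^2=\pi^2/36+1/3$. It follows that $\int p\operatorname{Re}\Lambda_1=-4/3-\pi^2/9$, which proves (3.7). ∎

We next turn the formal series into functions. Choose an integer $d\ge1$ such that $S_k$ and $U_k$, $1\le k\le N$, are $O((1+|z|)^d)$ for $|\operatorname{Im}z|\le7/4$. For the rest of the paper,
$$S=S_0+\chi\sum_{k=1}^N\varepsilon^kS_k,\qquad U=\chi\sum_{k=1}^N\varepsilon^kU_k,\qquad \chi(z)=\exp\{-(\varepsilon z^{2d})^N\},$$
and $a,b,Z$ are defined from these functions by (3.5). Since $a(-y)=\overline{a(y)}$ and $b(-y)=\overline{b(y)}$, the transforms $\hat a$ and $\hat b$ are real. Put
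$$h=\frac{2\pi}{\Omega(1+\varepsilon S'(0))},\qquad J=\pi tu^{-3/2}Z=\frac{u^{3/2}e^{-u}}\pi\int\hat a\hat b\,d\xi.\tag{3.13}$$
The last equality follows from Parseval's formula, (1.2) and $\bar ab=(e^2/\pi)p\,e^{U(y-i)}$.

**Lemma 3.5.** For real $y$ and $|v|\le7/4$,
$$U(y+iv)=O(1),\qquad \operatorname{Im}S(y+iv)=\tfrac\pi2v|y|+O(1).\tag{3.14}$$
For $|v|\le1$, $\operatorname{Re}S'(y+iv)=\frac\pi2|y|+O(1)$. For real $\xi$,
$$|\hat a|+|\hat b|+\varepsilon^{-1}|\hat a-\hat a_0|+\varepsilon^{-N-1}|\hat b-m\hat a|\le Ce^{-|\xi|/2}.\tag{3.15}$$
Moreover $Z=1+O(\varepsilon)$ and
$$e^{U(0)}(1+\varepsilon S'(0))^2=1+O(\varepsilon^{N+1}),\qquad ht-J=8c(1+O(\varepsilon^{N+1})).\tag{3.16}$$

*Proof.* In the strip $|\operatorname{Im}z|\le7/4$ we have $\operatorname{Re}z^{2dN}\ge\frac12|z|^{2dN}-C$. Consequently
$$|\chi|\le C\exp\{-\tfrac12(\varepsilon|z|^{2d})^N\},\qquad |\chi-1|\le C\varepsilon^N|z|^{2dN}.$$
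By the first bound, $S-S_0$ and $U$ are $O(1)$ in the strip. By Cauchy's inequality, so is $S'-S_0'$ for $|\operatorname{Im}z|\le1$. Since
$$\partial_v\operatorname{Im}S_0(y+iv)=\operatorname{Re}S_0'(y+iv)=\tfrac\pi2|y|+O(1),$$
we obtain (3.14) and the statement about $S'$.

By the second bound, replacing $\chi$ by $1$ changes $S$ and $U$ by at most $\varepsilon^{N+1}$ times a fixed polynomial in $|z|$. Now
$$a(z)=a_0(z)\exp\{i(S-S_0)(z+i)\},\qquad b(z)=a_0(z)\exp\{(U+iS-iS_0)(z-i)\}.$$
For $|\operatorname{Im}z|\le3/4$ these exponents are bounded, and $|a_0(z)|\le Ce^{-\pi|z|/8}$. Let $a_k,b_k$ be the coefficients of the formal series in Lemma 3.1. Taylor's formula gives, in this strip,
$$a=\sum_{k=0}^N\varepsilon^ka_k+O(\varepsilon^{N+1}e^{-|z|/4}),\qquad a_k=O(e^{-|z|/4}),$$
and likewise for $b$. Moving the line of integration to $\operatorname{Im}z=\pm3/4$ gives the same expansions for $\hat a$ and $\hat b$, with $e^{-3|\xi|/4}$ in place of $e^{-|z|/4}$.

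For real $\xi$, $m(\xi)$ differs from its partial sum through $\varepsilon^N$ by at most $\varepsilon^{N+1}$ times a fixed polynomial in $|\xi|$. By (3.6), the terms of $\hat b-m\hat a$ through $\varepsilon^N$ cancel. This proves (3.15).

Taylor's formula also shows that $Z$ agrees with its formal series up to $O(\varepsilon^{N+1})$. So do $U(0)$ and $S'(0)$, since $\chi(0)=1$ and $\chi'(0)=0$. Finally,
$$ht-J=\frac{2\pi t}\Omega\{(1+\varepsilon S'(0))^{-1}-\varepsilon Z/2\},$$
and (3.16) follows. ∎

Now we define the lattice. Put
$$\Theta(z)=\Omega z+S(z/\Omega),\qquad B(z)=e^{i\Theta(z)}.$$
By Lemma 3.5, $\operatorname{Re}\Theta'\ge\Omega/2$ for $|\operatorname{Im}z|\le\Omega$. So $\Theta$ is an odd increasing bijection of the real line, and $|B|\le1$ for $0\le\operatorname{Im}z\le\Omega$. Also
$$B(x+i\Omega)=e^{-u}e^{i\Omega x}a(x/\Omega),\qquad |a(y)|\le Ce^{-\pi|y|/2}.$$
Let $x_j=\Theta^{-1}(2\pi j)$, $j\in\mathbb Z$, and let $\nu$ put mass $2\pi/\Theta'(x_j)$ at $x_j$. Then $\nu\{0\}=h$.

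**Lemma 3.6.** Let $g$ be analytic and exponentially decaying in the closed strip $|\operatorname{Im}z|\le\Omega$, and real on the real axis. Then
$$\int g\,d\nu=\int g(x)dx+2\operatorname{Re}\int g(x+i\Omega)Q(x)dx,\tag{3.17}$$
where
$$Q(x)=\frac{B(x+i\Omega)}{1-B(x+i\Omega)}=e^{-u}e^{i\Omega x}a(x/\Omega)(1+O(e^{-u})).$$

*Proof.* Let $G=(g/\Theta')\circ\Theta^{-1}$. Since $\Theta$ grows at most quadratically, $G$ decays faster than any power. Hence $2\pi\sum_jG(s+2\pi j)$ is a continuous periodic function of $s$. Its Fourier coefficients are the numbers $\int gB^kdx$, $k\in\mathbb Z$.

For $k\ge1$, move the line of integration to $\operatorname{Im}z=\Omega$, where $|B|\le Ce^{-u}<1/2$. The terms with $k\le-1$ are the complex conjugates of these. So the Fourier series converges absolutely, and summing it at $s=0$ gives (3.17). ∎

In the remaining proofs, $A_1\ll A_2$ means $|A_1|\le Cu^CA_2$. Thus $e^{-u}\ll t\ll e^{-u}$. A frequency $\omega$ and the variable $\xi$ are always related by
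$$\xi=\Omega(\omega-\Omega),\qquad \omega=\Omega(1+\varepsilon\xi),\qquad \omega^2=u+2\xi+\varepsilon\xi^2.\tag{3.18}$$

*Proof of Lemma 3.2.* Take
$$P(d\theta)=\ell(\theta)\nu(d\theta),\qquad \ell(z)=c\exp\{-2c\sqrt{z^2+4u}\}.$$
For $|\operatorname{Im}z|\le\Omega$, the function $\ell$ is analytic and
$$|\ell(z)|\le ce^{-2c|\operatorname{Re}z|},\qquad |\ell(z)-c|\le Cc^2(|z|+\Omega).$$
Write $f=P*\phi=f_0+f_1$, where $f_0=\ell*\phi$. We have $c\Omega=O(t)$, and $|\ell'|\le2c\ell$ on the real line. Hence, uniformly in $x$,
$$f_0(x)=ce^{-2c|x|}(1+O(t)),\qquad |f_0'|\le2cf_0.\tag{3.19}$$

Apply (3.17) to $g(z)=\phi(x-z)\ell(z)$, using $\phi(x-i\Omega)=e^{u/2+i\Omega x}\phi(x)$. This gives
$$f_1(x)=2ce^{-u/2}\operatorname{Re}\Big\{e^{i\Omega x}\int\phi(x-s)\big[a(s/\Omega)+O(te^{-|s|/\Omega})\big]ds\Big\},$$
where the $O$ term does not depend on $x$. Define
$$w=2\operatorname{Re}w_+,\qquad w_+(x)=e^{-u/2}e^{i\Omega x}\int\phi(x-s)a(s/\Omega)ds.$$
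Then
$$|w|+|w'|\ll t^{1/2}e^{-|x|/\Omega},\qquad |f_1-cw|+|f_1'-cw'|\ll ct^{3/2}e^{-|x|/\Omega}.\tag{3.20}$$
In particular $f_1/f_0\ll t^{1/2}$ and $P(\mathbb R)=\int f=1+O(t)$. Also $P\{0\}=ch(1+O(t))$.

We compute $\int w'^2$ from
$$\hat w_+(\omega)=\Omega e^{-u/2}e^{-\varepsilon\xi^2/2}\hat a(\xi),\qquad \hat w(\omega)=\hat w_+(\omega)+\hat w_+(-\omega).\tag{3.21}$$
Parseval's formula gives
$$\int w'^2=\frac{u^{3/2}e^{-u}}\pi\int m\hat a^2d\xi+\frac1\pi\int\omega^2\hat w_+(\omega)\hat w_+(-\omega)d\omega.$$
One of $\pm\omega$ always corresponds to $\xi\le-u$, so by (3.15) the last term is $\ll t^{3/2}$. By (3.13) and (3.15),
$$\int w'^2=J(1+O(\varepsilon^{N+1})).\tag{3.22}$$

From (3.19) and (3.20),
$$\int\frac{f_0'^2}{f_0}\le4c^2(1+O(t)),\qquad \int\frac{|f_0'f_1'|}{f_0}\le2c\int|f_1'|\ll t^{5/2},\qquad \int\frac{f_1'^2}{f_0}-c\int w'^2\ll t^3.$$
Since $f/f_0-1\ll t^{1/2}$ and $J=O(\varepsilon c)$, these bounds yield
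$$I(f)\le4c^2+cJ+O(c^2\varepsilon^{N+1}).$$

Let $\delta\in\mathcal D_t$. As $M(\delta)\ge1$, the left side of (2.2) is at most $(M(\delta)-1)P(\mathbb R)-tP\{0\}$. Therefore
$$\int(\psi+f'/f)^2f\le(1+Ct)(M(\delta)-1)-c(ht-J)+4c^2+O(c^2\varepsilon^{N+1}).$$
Now (3.16) gives (3.9). ∎

*Proof of Lemma 3.3.* We construct a nonnegative kernel, restrict its spectrum, deconvolve it, and build the estimate from the result.

*(i) The kernel.* Put
$$H_0(z)=\frac\pi u\,e^{U(z/\Omega)/2}\,\frac{\sin(\Theta(z)/2)}{\sinh(\pi z/(2\Omega))},\qquad F_0=H_0^2.$$
The function $H_0$ is even, real on the real axis, and analytic for $|\operatorname{Im}z|<2\Omega$. It vanishes at each $x_j$ with $j\ne0$. By (3.16), $F_0(0)=1+O(\varepsilon^{N+1})$.

By (3.14) and the inequality $|\sin z|\le\min(1,|z|)e^{|\operatorname{Im}z|}$,
$$|H_0(\Omega(y+iv))|\le Ce^{u|v|/2-\pi|y|/16},\qquad |v|\le7/4.\tag{3.23}$$
For $|y|\le1$ we have used here that $|\Theta(\Omega(y+iv))|\le Cu|y+iv|$.

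The identity $\sin^2(\Theta/2)=-\frac14B(1-1/B)^2$, together with (1.2) and (3.5), gives
$$F_0(x-i\Omega)=\overline{F_0(x+i\Omega)}=\frac{2u}te^{i\Omega x}b(x/\Omega)(1+O(e^{-u})).$$
We use this formula twice. First, since $\int F_0d\nu=hF_0(0)$, Lemma 3.6 and (3.13) give
$$t\hat F_0(0)=htF_0(0)-2J(1+O(e^{-u})).\tag{3.24}$$
Second, computing $\hat F_0$ along the line $\operatorname{Im}z=-\Omega$ gives
$$\tfrac t2\hat F_0(\omega)=u^{3/2}e^{-u-\xi}\{\hat b(\xi)+O(e^{-u})\}.\tag{3.25}$$

*(ii) Restricting the spectrum.* Let $\zeta$ be smooth, real and even, equal to $1$ for $|\omega|\le\Omega/2+1$ and to $0$ for $|\omega|\ge\Omega/2+2$. Choose it with $\zeta,\zeta',\zeta''$ bounded independently of $t$. Define $H$ by $\hat H=\zeta\hat H_0$, and put $F=H^2$. Then $F$ is a nonnegative even Schwartz function, and $\hat F$ vanishes for $|\omega|\ge\Omega+4$.

Moving the line of integration and using (3.23), we get for $j=0,1,2$
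$$\hat H_0^{(j)}(\omega)\ll\min\{1,e^{-(7/4)(\Omega|\omega|-u/2)}\}.$$
Let $W(\omega)=e^{v(\Omega\omega-u/2)}$, with $v=0$ or $v=3/2$. The $L^1$ and $L^\infty$ norms of $W\hat H_0^{(j)}$ and $W\hat H^{(j)}$ are then $\ll1$. Those of $W(\hat H-\hat H_0)$ are $\ll e^{-\Omega/4}$.

Now $2\pi\hat F=\hat H*\hat H$, $2\pi\hat F_0=\hat H_0*\hat H_0$, and $W(\omega')W(\omega-\omega')=e^{v\xi}$. Therefore, for $j=0,1,2$,
$$\hat F^{(j)}(\omega)\ll\min(1,e^{-3\xi/2}),\qquad \hat F(\omega)-\hat F_0(\omega)\ll e^{-\Omega/4}\min(1,e^{-3\xi/2}).\tag{3.26}$$
Also $F(0)-F_0(0)\ll e^{-\Omega/4}$. A quantity that is $\ll e^{-\Omega/4}$ is smaller than every power of $\varepsilon$.

*(iii) Deconvolution.* Put
$$t_1=(t+t^{3/2})/F(0)=t(1+O(\varepsilon^{N+1})).$$
Define real Schwartz functions $g$ (even) and $r$ (odd) by
$$\hat g(\omega)=e^{\omega^2/2}\hat F(\omega),\qquad \hat r(\omega)=\frac{t_1}{2i\omega}\{\hat g(\omega)-\hat F(0)e^{-\omega^2/2}\}.$$
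Then
$$E_\theta g(X)=F(\theta),\qquad 2r'=t_1\{g-\hat F(0)\phi\}.\tag{3.27}$$

For $0\le\omega\le\Omega$ we have $\omega^2-u\le\xi\le0$. For $\Omega\le\omega\le\Omega+4$ we have $\omega^2-u\le2\xi+16$. So (3.26) gives
$$|\hat r(\omega)|+|\hat r'(\omega)|\ll t^{1/2}e^{-|\xi|/2}+te^{-\omega^2/2},\qquad \omega\ge0.\tag{3.28}$$
For $\omega\le1$ we have used that the expression in braces defining $\hat r$ vanishes at $0$, and that its first two derivatives are $\ll1$ on $[0,1]$. By the Cauchy–Schwarz inequality and Parseval's formula,
$$\int|r|\le C(\|\hat r\|_2+\|\hat r'\|_2)\ll t^{1/2}.\tag{3.29}$$

Next, $\int r^2=\pi^{-1}\int_0^\infty|\hat r|^2d\omega$. By (3.28), the range $|\xi|>\Omega$ contributes $\ll te^{-\Omega}$. On $|\xi|\le\Omega$ both $m$ and $1/m$ are bounded. There, (3.18), (3.25) and (3.26) give
$$i\hat r(\omega)=\frac{t_1}t\,ue^{-u/2}m(\xi)^{-1/2}\{\hat b(\xi)+O(u^Ce^{-\Omega/4})\}.$$
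On the same range, (3.15) gives $\hat b^2/m=\hat a\hat b+O(\varepsilon^{N+1}e^{-|\xi|})$. Since $d\omega=d\xi/\Omega$, comparison with (3.13) yields
$$\int r^2=J(1+O(\varepsilon^{N+1})).\tag{3.30}$$

*(iv) The estimate.* Put
$$\kappa=\frac{t_1\hat F(0)+\int r^2}{4-2\int|r|},\qquad \psi_0(x)=\frac12\int_0^x\{t_1\hat F(0)\phi+r^2+2\kappa|r|\}.$$
Let $\psi=r+\psi_0$ and $\delta(x)=x-\psi(x)$.

The function $\psi_0$ is odd and increasing, and by the definition of $\kappa$ it tends to $\kappa$ at $+\infty$. Hence $\psi^2\le r^2+2\kappa|r|+\kappa^2$. By (3.27), $2\psi'=t_1g+r^2+2\kappa|r|$. Formula (2.1) therefore gives
$$M(\theta,\delta)\le1+\kappa^2-t_1F(\theta)\qquad\text{for all }\theta.$$

By (3.24), (3.26), (3.29), (3.30) and (3.16),
$$4\kappa=(ht-2J+J)(1+O(\varepsilon^{N+1}))=8c(1+O(\varepsilon^{N+1})).$$
In particular $\kappa^2\le t^{3/2}$, so $M(0,\delta)\le1-t$. Since $F\ge0$, we also have $M(\delta)\le1+\kappa^2$. This proves the lemma and completes the proof of Theorem 3.1. ∎

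## IV. THE FORM OF $\delta_t^*$ FOR SMALL $t$

With $u$ as in (1.2) and $\vartheta$ as in (3.3), define
$$\Psi_t(x)=\frac{\pi\sqrt{t/2}}u\,\operatorname{sech}\Big(\frac{\pi x}{2\sqrt u}\Big)\sin\Big\{x\sqrt u+\vartheta\Big(\frac x{\sqrt u}\Big)\Big\}.$$

**Theorem 4.1.** There is an absolute constant $C$ such that the following hold for all sufficiently small $t$.

(a) The optimal estimate satisfies
$$\sup_{|x|\le1/t}|x-\delta_t^*(x)-\Psi_t(x)|\le C\sqrt t/u^2.\tag{4.1}$$

(b) If $0\le\eta\le1$, $\delta\in\mathcal D_t$ and $M(\delta)\le1+(1+\eta)\Delta(t)$, then
$$\int_{|x|\le t^{-1/2}}\{x-\delta(x)-\Psi_t(x)\}^2dx\le C(\eta u+u^{-2})\int\Psi_t^2.\tag{4.2}$$

Notes:

(1) By (a),
$$\sup_{|x|\le1/t}|\delta_t^*(x)-x|\sim\frac{\pi\sqrt{t/2}}{\log(1/t)}.$$
The limited translation rule with the same risk at $0$ moves $x$ by $O(t)$, and always towards $0$. The optimal rule moves it much further, alternately towards and away from $0$.

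(2) Part (b) gives a precise form to Bickel's remark on imitating the optimal rule. Attaining (1.3) through its constant term means $\eta=o(1/u)$. Any estimate in $\mathcal D_t$ that does so must reproduce $\Psi_t$ on $|x|\le t^{-1/2}$, with relative mean square error tending to $0$.

We keep the notation of the proof of Lemma 3.2, with $N=6$.

**Lemma 4.1.** For $|x|\le2/t$ we have $f\ge c/2$ and $f'/f-w'\ll t$. Moreover
$$\sup_x|w'+\Psi_t|\le C\sqrt t/u^2,\qquad \int(w'+\Psi_t)^2\le Ctu^{-7/2},\qquad \int\Psi_t^2\sim\pi tu^{-3/2}.$$

*Proof.* Since $c/t\to0$, the bound $f\ge c/2$ follows from (3.19) and (3.20). Write
$$\frac{f'}f-w'=\frac{f_0'}f+\frac{f_1'-cw'}f+w'\frac{c-f}f.$$
We have $|c-f|\le Cc(t+c|x|)+|f_1|$. By (3.19) and (3.20), each of the three terms is $\ll t$.

By (3.21),
$$w_+'(x)=i\Omega e^{-u/2}e^{i\Omega x}\tilde a(x/\Omega),$$
where $\tilde a$ has Fourier transform $(1+\varepsilon\xi)e^{-\varepsilon\xi^2/2}\hat a(\xi)$. By (3.15), $\tilde a-a_0$ is $O(\varepsilon)$ both in $L^\infty$ and in $L^2$.

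Equation (1.2) gives $e\,\Omega e^{-u/2}=\pi\sqrt{t/2}/u$. So, by (3.4), replacing $\tilde a$ by $a_0$ turns $w'=2\operatorname{Re}w_+'$ into $-\Psi_t$. This proves the two bounds on $w'+\Psi_t$. The last assertion follows from (3.22) and $J\sim\pi tu^{-3/2}$. ∎

*Proof of Theorem 4.1.* Let $\delta$ be as in (b). By (3.9), (3.10) and $f\ge c/2$,
$$\int_{|x|\le2/t}(\psi+f'/f)^2\le Cc(\eta+u^{-7})\le Ctu^{-1/2}(\eta+u^{-7}).\tag{4.3}$$
Now write
$$\psi-\Psi_t=(\psi+f'/f)-(f'/f-w')-(w'+\Psi_t).$$
The square of the middle term has integral $\ll t^{3/2}$ over $|x|\le t^{-1/2}$. Thus (4.2) follows from (4.3) and Lemma 4.1.

For (a), let $\psi^*(x)=x-\delta_t^*(x)$, so that $\psi^*=-f_*'/f_*$ by (2.3). Fix a real $x$ with $|x|\le1/t$. By (4.3) with $\eta=0$, and Lemma 4.1,
$$\Big\{\int_{x-4}^{x+4}(\psi^*+w')^2\Big\}^{1/2}\le C\sqrt t\,u^{-3}.\tag{4.4}$$
With (3.20), this shows that $\int_{x-4}^{x+4}|\psi^*|\le1$. Hence $f_*\le ef_*(x)$ on $[x-4,x+4]$.

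The function $f_*$ is entire and satisfies $|f_*(y+iv)|\le e^{v^2/2}f_*(y)$. The function $w(z)=w_+(z)+\overline{w_+(\bar z)}$ is also entire, and is $O(e^{4\Omega-u/2})=O(1)$ for $|\operatorname{Im}z|\le4$. By Cauchy's inequality,
$$T(z)=\frac{w'(z)f_*(z)-f_*'(z)}{f_*(x)}$$
is bounded by $C$ on the disc $|z-x|\le3$. On the real line, $T=(\psi^*+w')f_*/f_*(x)$.

Let $T_n$ be the Taylor polynomial of $T$ at $x$, of degree $n=\lceil u\rceil$. Then $|T-T_n|\le C3^{-n}\le Ct$ on $[x-1,x+1]$. Expansion in Legendre polynomials gives
$$|T_n(x)|\le(n+1)\|T_n\|_{L^2[x-1,x+1]}.$$
By (4.4), therefore,
$$|\psi^*(x)+w'(x)|=|T_n(x)|\le Cu(\sqrt t\,u^{-3}+t)\le C\sqrt t/u^2.$$
Together with Lemma 4.1, this proves (4.1). ∎
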